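\documentclass[onecolumn,10pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}

\newtheorem{defin}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\K}{\mathbf{K}}
\newcommand{\Kt}{\widetilde{\mathbf{K}}}
\newcommand{\Ko}{\mathbf{K}^{\circ}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Solve}{\mathrm{Solve}}

\begin{document}

\title{Subquadratic fixed-point algorithms for regularized Gaussian kernel methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that support vector machines, kernel ridge regression, and other kernel methods with a smooth or Lipschitz convex loss can be trained in truly subquadratic time on arbitrary high-dimensional data. The kernel may be Gaussian, Laplace, Mat\'ern or rational quadratic. For $\ell$ examples in dimension $d\le\sqrt{\ell}$, with fixed regularization parameter and accuracy, the cost is $\Ot(d\ell^{1.686})$ operations, and the memory grows almost linearly with $\ell$. Nothing is assumed about the bandwidth, the geometry of the data, or the spectrum of the kernel matrix. The main tool is a decomposition that interleaves Nystr\"om projections with random Fourier features. It has the accuracy of $N$ random features, but fast matrix multiplication applies it with $\Ot(dN^{0.686})$ operations per example. A multilevel fixed-point algorithm then solves the learning problem at the cost of polylogarithmically many such applications. We also obtain a subquadratic algorithm that multiplies any Gaussian kernel matrix by any vector $v$ with error $\varepsilon\|v\|_2$.
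\end{abstract}

\section{Introduction}

A dataset of $\ell$ points in $\R^d$ consists of $\ell d$ numbers, but its kernel matrix has $\ell^2$ entries. This gap is the main obstacle to using kernel methods on large datasets. We ask whether the quadratic cost can be avoided for the Gaussian kernel without any assumption on the data.

We consider the problem
\begin{equation}\label{EQ01}
\min_{g\in\mathcal{H}_K}\left(\sum_{i=1}^{\ell}f_i(g(x_i))+\frac{\|g\|_{\mathcal{H}_K}^2}{2}\right),\qquad f_i(z)=\frac{L(y_i,z)}{\lambda},
\end{equation}
where $\mathcal{H}_K$ is a reproducing kernel Hilbert space, the loss $L$ is non-negative and convex in $z$, and $\lambda>0$. For a support vector machine, $1/\lambda$ is the usual parameter $C$. Let $\K$ be the kernel matrix and $f(z)=\sum_if_i(z_i)$. Substituting $g=\sum_ic_iK_{x_i}$ gives the equivalent problem
\begin{equation}\label{EQ02}
\min_{c\in\R^\ell}F(c),\qquad F(c)=f(\K c)+\frac{c^T\K c}{2}.
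\end{equation}
We write $g^*$ for the solution of (\ref{EQ01}) and $F^*$ for the optimal value. \citet{Dinuzzo10} showed that, for any such loss and small enough $\alpha>0$, the problem is solved by the iteration
\begin{equation}\label{EQ03}
c\leftarrow-J_\alpha(\alpha\K c-c),\qquad J_\alpha=\left(\I+\alpha(\partial f)^{-1}\right)^{-1},
\end{equation}
and also by a coordinate-wise version of it. The resolvent $J_\alpha$ costs $O(\ell)$ operations for the usual losses. The product $\K c$ costs $\ell^2$.

Table \ref{TAB01} lists the main ways of reducing this cost. Series expansions are fast in low dimension or on data of small diameter \citep{Greengard91,Aggarwal22}. Low-rank methods build an explicit matrix of features, whose width is of the order of the effective dimension $d_\lambda=\mathrm{tr}\,\K(\K+\lambda\I)^{-1}$ or larger. For $\lambda\ge1$, the effective dimension can be of order $\ell/\lambda$. Thus, when $\lambda$ is fixed and $d/\log\ell\to\infty$, none of these methods has a worst-case exponent below two.

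There are also two negative results. Algorithms that see the data only through kernel evaluations need order $\ell^2$ of them in this regime \citep{CesaBianchi15,Fernandez19}. Moreover, under the strong exponential time hypothesis, Gaussian kernel machines cannot be trained to very high accuracy in truly subquadratic time \citep{Backurs17}. These results leave open the case of algorithms that use the coordinates of the data and aim at moderate accuracy.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|c|}
\hline
Method & Reference & Cost\\
\hline
Fixed point, coordinate descent & \citet{Dinuzzo10} & $\ell^2$ per sweep\\
Fast Gauss transform & \citet{Greengard91} & $\ell(\log\ell)^{O(d)}$\\
Random Fourier features & \citet{Avron17} & at least $\ell\cdot\ell/\lambda$\\
Nystr\"om method & \citet{Musco17} & at least $\ell\cdot d_\lambda$\\
Tensor sketching & \citet{Ahle20} & at least $\ell\cdot d_\lambda$\\
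Multilevel fixed point & Theorem \ref{THM02} & $\ell\cdot(\ell/\lambda)^{0.686}$\\
\hline
\end{tabular}
\caption{Costs for the Gaussian kernel at fixed accuracy, for $1\le\lambda\le\ell$. Logarithms and polynomial factors in $d$ are omitted. The second row refers to one matrix-vector product.}
\label{TAB01}
\end{table}

We show that such algorithms can be truly subquadratic. To our knowledge, this is the first result of this kind that holds for arbitrary data in high dimension. We first construct a random approximation of $\K$ that may have full rank and can still be applied quickly. We then use it inside a multilevel version of (\ref{EQ03}). Finally, we apply it to the evaluation of kernel sums with weights of arbitrary sign. All proofs are in Appendix B.

\section{Kernel matrix decomposition}\label{sec02}

Fix $\omega\in(2,3)$ such that two $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations, and let
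\[
\beta=\frac{\omega-1}{2}\in\left(\frac12,1\right).
\]
One can take $\omega=2.372$ and $\beta=0.686$ \citep{Alman25}. Strassen's algorithm already gives $\beta<0.904$. We count operations on real numbers. Evaluating an elementary function or a scalar resolvent, or drawing a random number, counts as one operation. The notation $\Ot$ hides a fixed power of the logarithms of $\ell$, of $d$, and of the reciprocals of the regularization, accuracy and probability parameters. We write $\odot$ for the entry-wise product, and $\|v\|_M^2=v^TMv$.

\begin{defin}[Kernel of Gaussian type]
Let $K$ be a kernel on $\R^d$ that satisfies $K(x,x)=1$ and can be evaluated in $O(d)$ operations. It is of \emph{Gaussian type} if, for every $\delta>0$, one can compute in $\mathrm{polylog}(1/\delta)$ operations a convex combination of Gaussian kernels that differs from $K$ by at most $\delta$ everywhere.
\end{defin}

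Gaussian kernels of any bandwidth are of this type. So are the Laplace kernel $e^{-\|x-x'\|_2}$, and the Mat\'ern and rational quadratic kernels of any fixed order. Indeed, they have the form $\int\exp(-e^u\|x-x'\|_2^2)\varrho(u)\,du$, with $\varrho(u)$ proportional to $\exp(\pm au-be^{\pm u})$ for some $a,b>0$. The integrand is analytic in the strip $|\mathrm{Im}\,u|\le\pi/4$ and decays exponentially there, uniformly in $x$ and $x'$. Hence the normalized trapezoidal rule needs $O(\log^2(1/\delta))$ nodes \citep{Trefethen14}.

\begin{thm}\label{THM01}
Let $\K$ be the matrix of a kernel of Gaussian type on any $\ell$ points of $\R^d$. Let $\sigma,\zeta>0$, $0<p\le1/2$, and $N=1+\ell/\sigma$. There is a random positive semidefinite matrix $\Kt$ with the following properties.
\begin{enumerate}
\item For every $v\in\R^\ell$,
\begin{equation}\label{EQ04}
\E\|(\Kt-\K)v\|_2^2\le\sigma\,v^T(\K+\zeta\I)v.
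\end{equation}
\item With probability at least $1-p$,
\begin{equation}\label{EQ05}
\tfrac12(\K+\sigma\I)\preceq\Kt+\sigma\I\preceq\tfrac32(\K+\sigma\I).
\end{equation}
\item A representation of $\Kt$ is built in expected time $\Ot(d\ell(d^2+N)^\beta)$. Each product $\Kt v$ then takes time $\Ot(d\ell N^\beta)$. The memory used is $\Ot(d^2\ell+dN)$.
\end{enumerate}
\end{thm}

We call $\Kt$ a \emph{sketch at scale} $\sigma$. The first two properties are those of an average of about $N$ random Fourier features \citep{Rahimi07,Avron17}. The improvement is the exponent $\beta$ in the third.

A Fourier feature contributes a matrix of norm about $\ell$, which is why $\ell/\sigma$ of them are needed. If it is multiplied entry-wise by a positive semidefinite matrix of norm $\ell/k$, its contribution has norm at most $\ell/k$. Then $k$ features suffice as soon as $k^2\approx\ell/\sigma$. The construction below writes $\K$ as a sum of such entry-wise products, in which the matrices of small norm also have low rank. We describe it for a single Gaussian kernel.

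\subsection*{Step 1}

We replace $\K$, up to a negligible error, by a product
\begin{equation}\label{EQ06}
\Ko=G_1\odot\cdots\odot G_m,\qquad (G_t)_{ij}=\E\cos\langle\nu_t,\bar x_i-\bar x_j\rangle.
\end{equation}
Here $m=\Ot(d)$, the $\bar x_i$ are modified data points, and the $\nu_t$ are independent symmetric random vectors. Each $\nu_t$ lies on one coordinate axis and takes only $\Ot(1)$ values. The details are in Lemma \ref{LEM01}. By the addition formula for the cosine, $G_t=\Phi_t\Phi_t^T$, where $\Phi_t$ has $q=\Ot(1)$ columns and rows of unit norm.

\subsection*{Step 2}

We multiply the factors one at a time, and reduce the rank to $k$ after each multiplication. Let $U_0\in\R^{\ell\times k}$ have all its rows equal to $(1,0,\ldots,0)$. For $t=1,\ldots,m$, let $W_t\in\R^{\ell\times kq}$ be the matrix whose $i$-th row is the Kronecker product of the $i$-th rows of $U_{t-1}$ and $\Phi_t$. Draw $k$ rows of $W_t$ independently and uniformly. Let $O_t\in\R^{kq\times k}$ have orthonormal columns whose span contains these rows, and set
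\[
U_t=W_tO_t,\qquad V_t=W_t-U_tO_t^T.
\]
Then
\[
(U_{t-1}U_{t-1}^T)\odot G_t=W_tW_t^T=U_tU_t^T+V_tV_t^T.
\]
Multiplying entry-wise by the remaining factors and summing over $t$ gives the exact identity
\begin{equation}\label{EQ07}
\Ko=U_mU_m^T+\sum_{t=1}^m(V_tV_t^T)\odot G_{t+1}\odot\cdots\odot G_m.
\end{equation}
Each $V_tV_t^T$ has rank at most $kq$, and we shall see that its norm is $\Ot(\ell/k)$. The projections are Nystr\"om steps \citep{Williams01}, and the sweep resembles a tensor-train truncation \citep{Oseledets11}. The difference is that the truncated parts are retained. They may carry almost all the trace of $\K$.

\subsection*{Step 3}

For each $t$, draw $k$ copies $\nu$ of $\nu_{t+1}+\cdots+\nu_m$, all the draws being independent. Let $Z_t\in\R^{\ell\times2k}$ have the columns $k^{-1/2}(\cos\langle\nu,\bar x_i\rangle)_i$ and $k^{-1/2}(\sin\langle\nu,\bar x_i\rangle)_i$. The sketch is
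\begin{equation}\label{EQ08}
\Kt=U_mU_m^T+\sum_{t=1}^m(V_tV_t^T)\odot(Z_tZ_t^T).
\end{equation}
Each term of the sum represents $2qk^2$ features per example, but these features are never formed. If $V(i)$ and $Z(i)$ denote rows, then
\begin{equation}\label{EQ09}
\left[\left((VV^T)\odot(ZZ^T)\right)v\right]_i=V(i)\,C\,Z(i)^T,\qquad C=V^T\mathrm{diag}(v)Z.
\end{equation}
A single matrix-vector product therefore reduces to the matrix-matrix products that give $C$ and $VC$. These take $\Ot(\ell k^{\omega-1})$ operations. A similar device is used for multipoint evaluation of polynomials \citep{Nusken04}. Fast matrix multiplication was brought to high-dimensional similarity search by \citet{Valiant15}.

\section{Fixed-point algorithms}\label{sec03}

Theorem \ref{THM01} does not by itself give a subquadratic solver. The condition number of the problem can be of order $\ell/\lambda$, so an accelerated version of (\ref{EQ03}) uses about $\sqrt{\ell/\lambda}$ products. For fixed $\lambda$, their total cost exceeds $\ell^2$. We avoid this by performing most of the products with sketches at larger scales, which are cheaper.

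Assume for now that each $f_i$ has a $(1/\lambda)$-Lipschitz derivative. Let $f^*$ be the convex conjugate of $f$. Then
\[
h(c)=f^*(-c)-\frac{\lambda}{2}\|c\|_2^2
\]
is convex. For a positive definite matrix $M$, define
\[
T_M(b)=\arg\min_c\left(\tfrac12\|c\|_M^2-b^Tc+h(c)\right).
\]
Problem (\ref{EQ02}) has a solution with $c^*=-\nabla f(\K c^*)$ \citep[Theorem 1]{Dinuzzo10}. This condition reads $-(\K+\lambda\I)c^*\in\partial h(c^*)$. For any $M$, it is equivalent to
\begin{equation}\label{EQ10}
c^*=T_M\left((M-\lambda\I-\K)c^*\right).
\end{equation}
If $M=(\lambda+1/\alpha)\I$, then $T_M(b)=-J_\alpha(-\alpha b)$, and iterating (\ref{EQ10}) gives (\ref{EQ03}). We shall take $M$ close to $\K+\lambda\I$, and evaluate $T_M$ recursively.

\subsection{Multilevel iterations}

For a constant $Q\ge2$, set
\[
\kappa=18Q,\qquad a=\kappa^{-1/2},\qquad \eta=\frac1{8\kappa},\qquad n_0=\left\lceil4\sqrt\kappa\log(12\kappa^2)\right\rceil.
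\]
Since $\beta>1/2$, we can fix $Q$ so large that $n_0\le Q^\beta$. Let $\mu_j=\lambda Q^j$, and let $s\ge0$ be the first index with $\mu_s\ge\ell$. For $j<s$, let $\Kt_j$ be a sketch at scale $\mu_j$, with $\zeta=\mu_j$ and $p=1/(20s)$. Let $\Kt_s=0$, and define
\[
M_j=2\cdot6^j(\Kt_j+\mu_j\I),\qquad j=0,\ldots,s.
\]
Algorithm \ref{ALG01} approximates $T_{M_j}(b)$ from a starting point $x$. The matrix $M_s$ is a multiple of the identity, so the last level is an evaluation of the resolvent. This is the only place where the loss appears.

\begin{algorithm}
\caption{$\Solve_j(b,x)$}\label{ALG01}
\begin{algorithmic}
\IF{$j=s$}
\RETURN $T_{M_s}(b)$
\ENDIF
\STATE $v\leftarrow x$
\FOR{$i=1,\ldots,n_0$}
\STATE $u\leftarrow(x+av)/(1+a)$
\STATE $x^+\leftarrow\Solve_{j+1}\left((M_{j+1}-M_j)u+b,\;u\right)$
\STATE $v\leftarrow x+(x^+-x)/a$, then $x\leftarrow x^+$
\ENDFOR
\RETURN $x$
\end{algorithmic}
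\end{algorithm}

Recursive preconditioning is well known for linear systems \citep{Spielman14,Derezinski25}. To handle a general loss, we view each level as an accelerated gradient method for a smooth auxiliary function. This function is the forward-backward envelope \citep{Patrinos13}. For iteration (\ref{EQ03}) it coincides, up to sign and normalization, with the differentiable reformulation of \citet[Theorem 5]{Dinuzzo10}.

Algorithm \ref{ALG02} iterates (\ref{EQ10}) with $M=M_0$, keeping an estimate $z^t$ of $\K c^t$. Given tolerances $\varepsilon,\xi\in(0,1]$, set $\theta=\sqrt\varepsilon/100$, and let $n$ be the least integer such that
\begin{equation}\label{EQ11}
(3/4)^n\le\min\left\{\sqrt{\xi/12},\ \frac{\theta}{6\sqrt{1+\ell/\lambda}}\right\}.
\end{equation}
The first $n$ steps bring the iterate near $c^*$. The last $n$ steps sketch only the increments. The noise added in these steps decays geometrically, so the iterates settle.

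\begin{algorithm}
\caption{Multilevel fixed-point method}\label{ALG02}
\begin{algorithmic}
\STATE Build $M_0,\ldots,M_s$, and set $c^0=z^0=0$
\FOR{$t=0,\ldots,2n-1$}
\STATE $b^t=(M_0-\lambda\I)c^t-z^t$
\STATE $c^{t+1}=\Solve_0(b^t,c^t)$
\STATE Draw a new independent sketch $\Kt$ with $\sigma=\theta^2\lambda$, $\zeta=\xi\lambda$, $p=1/2$
\STATE $z^{t+1}=\Kt c^{t+1}$ if $t<n$, and $z^{t+1}=z^t+\Kt(c^{t+1}-c^t)$ otherwise
\ENDFOR
\RETURN $c^{2n}$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence}

The following theorem is our main result. The guarantee concerns the original objective, with the exact kernel.

\begin{thm}\label{THM02}
Suppose that the kernel is of Gaussian type, and that each $f_i$ is convex and non-negative, with a $(1/\lambda)$-Lipschitz derivative. Let $\varepsilon,\xi\in(0,1]$ and $N=1+\ell/(\lambda\varepsilon)$. For every dataset, with probability at least $9/10$, the output $c$ of Algorithm \ref{ALG02} satisfies
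\begin{equation}\label{EQ12}
F(c)-F^*\le\varepsilon\|g^*\|_{\mathcal{H}_K}^2+\xi F^*.
\end{equation}
The expected time is $\Ot(d\ell(d^2+N)^\beta)$, and the memory is $\Ot(d^2\ell+dN)$.
\end{thm}

Since $\|g^*\|_{\mathcal{H}_K}^2\le2F^*$, the choice $\xi=\varepsilon$ gives $F(c)\le(1+3\varepsilon)F^*$. For fixed $\lambda$ and $\varepsilon$, and $d\le\sqrt\ell$, the time is $\Ot(d\ell^{1.686})$. If $d=\ell^{o(1)}$, the exponent stays below two for all $\lambda\varepsilon\ge\ell^{-0.45}$.

The tolerance $\xi$ enters the cost only through logarithms. Thus a fixed $\varepsilon$ already makes the optimization error a small fraction of the regularization term, up to a negligible remainder. This matters when $\lambda$ is large. For instance, $\lambda=\sqrt\ell$ is the standard choice for learning rates of order $\ell^{-1/2}$, and the Nystr\"om solver of \citet{Rudi17} then uses about $\ell^{3/2}$ kernel evaluations. For this $\lambda$ and $d\le\ell^{1/4}$, Theorem \ref{THM02} gives time $\Ot(d\ell^{1.343})$.

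The theorem covers the squared, squared hinge and logistic losses, after changing $\lambda$ by a constant factor if needed. Moreau-Yosida regularization extends it to the hinge, absolute and $\epsilon$-insensitive losses. The natural objective for these losses is $(\lambda/\ell)F$, the average loss plus the penalty.

\begin{cor}\label{COR01}
Suppose that the kernel is of Gaussian type, and that $L$ is non-negative, convex and $1$-Lipschitz in its second argument. Let $\varepsilon\in(0,1]$. One can compute $c$ such that, with probability at least $9/10$,
\[
\frac\lambda\ell F(c)\le(1+3\varepsilon)\frac\lambda\ell F^*+\frac\varepsilon2,
\]
within the time and memory bounds of Theorem \ref{THM02} for $N=1+\ell/(\lambda\varepsilon^2)$.
\end{cor}

\section{A fast summation theorem}\label{sec04}

Evaluating a kernel expansion at many points amounts to computing $\K v$ for a vector $v$ with entries of both signs. At very high accuracy, this is conditionally hard in high dimension \citep{Alman20}. At moderate accuracy, methods based on density estimation are subquadratic for non-negative $v$ \citep{Backurs21,Shah25}. \citet{Indyk25} obtain error $\varepsilon\|v\|_2$ for arbitrary $v$ in subquadratic time, assuming that the sum of the entries of $\K$ grows linearly with $\ell$. The next result needs no such assumption.

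\begin{thm}\label{THM03}
Let $\K$ be the matrix of a kernel of Gaussian type on any $\ell$ points of $\R^d$. Given $v\in\R^\ell$ and $\varepsilon\in(0,1]$, one can compute a random vector $z$ with
\[
\E\|z-\K v\|_2^2\le\varepsilon^2\|v\|_2^2
\]
in expected time $\Ot\left(d\ell\left(d^{2\beta}+(\ell/\varepsilon)^{2\beta/(1+\beta)}\right)\right)$. For $d\le\sqrt\ell$ and $\beta=0.686$, this is $\Ot(d\ell^{1.814}\varepsilon^{-0.814})$.
\end{thm}

The error does not grow with $\|\K\|_2$, which can be as large as $\ell$. To evaluate an expansion at new points, one appends them to the data with zero weights.

\section{Conclusions}

Regularized kernel methods with a kernel of Gaussian type can be trained and evaluated in truly subquadratic time on arbitrary data, in dimension up to a small power of $\ell$, and to polynomially small error. The saving comes from a decomposition of the kernel matrix into entry-wise products of low-rank matrices. The loss enters only through its resolvent.

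The results are asymptotic operation counts. They rely on fast matrix multiplication, the constants have not been optimized, and we have not studied rounding errors or practical performance. If the exponent of matrix multiplication is two, the training cost for fixed $\lambda$ and $\varepsilon$, and $d\le\sqrt\ell$, becomes $d\ell^{3/2+o(1)}$. We do not know whether an exponent below $3/2$ is possible, or whether an exponent below two can be reached with classical matrix multiplication.

\appendix

\section*{Appendix A}

This appendix collects the known results used in the proofs.

\subsection*{Matrices}

The entry-wise product of positive semidefinite matrices is positive semidefinite. In particular, if $0\preceq A\preceq\tau\I$, and $B\succeq0$ has unit diagonal, then
\begin{equation}\label{EQA1}
0\preceq A\odot B\preceq\tau\I\odot B=\tau\I.
\end{equation}
For $n\times n$ matrices, a QR factorization takes $O(n^\omega)$ operations \citep{Demmel07}. So does a test of positive definiteness, by recursion on Schur complements.

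\begin{thm}[Matrix Bernstein inequality; \citealp{Tropp12}]\label{THMA1}
Let $X_j$ be independent symmetric $n\times n$ matrices with zero mean. Suppose that $\|X_j\|_2\le\rho$ and $\|\sum_j\E X_j^2\|_2\le v$. Then, for $t>0$,
\[
\Pr\Big(\Big\|\sum_jX_j\Big\|_2\ge t\Big)\le2n\exp\left(-\frac{t^2/2}{v+\rho t/3}\right).
\]
\end{thm}

\subsection*{Convex functions}

If $f$ is convex with $(1/\lambda)$-Lipschitz gradient, then $f^*$ is $\lambda$-strongly convex, and
\begin{equation}\label{EQA2}
\lambda\|\nabla f(z)\|_2^2\le2\left(f(z)-\inf f\right).
\end{equation}
The map $T_M$ is the gradient of the conjugate of $\frac12\|\cdot\|_M^2+h$. It satisfies
\begin{equation}\label{EQA3}
\|T_M(b)-T_M(b')\|_M\le\|b-b'\|_{M^{-1}},
\end{equation}
and $c=T_M(b)$ if and only if $b-Mc\in\partial h(c)$.

\begin{thm}[Accelerated gradient step; \citealp{Nesterov04,dAspremont21}]\label{THMA2}
Let $\varphi$ be $a^2$-strongly convex with $1$-Lipschitz gradient on a Euclidean space, and let $x^*$ be its minimizer. Define
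\[
\Psi(x,v)=\varphi(x)-\varphi(x^*)+\frac{a^2}{2}\|v-x^*\|^2.
\]
For any $x$ and $v$, let $u=(x+av)/(1+a)$, $x^+=u-\nabla\varphi(u)$ and $v^+=x+(x^+-x)/a$. Then $\Psi(x^+,v^+)\le(1-a)\Psi(x,v)$.
\end{thm}

\section*{Appendix B}

We begin with the factorization used in Step 1. Periodizing a Gaussian gives it low rank, but makes some distant points appear close. A product over several prime periods removes these coincidences.

\begin{lem}\label{LEM01}
Let $\K$ be a Gaussian kernel matrix and $0<\delta\le1$. In time $\Ot(d\ell)$ one can compute points $\bar x_i$ and distributions of $\nu_1,\ldots,\nu_m$, as described in Step 1, such that the entries of (\ref{EQ06}) differ from those of $\K$ by at most $\delta$.
\end{lem}

\begin{proof}
After rescaling the data, the kernel is the product over the $d$ coordinates of $e^{-z^2/2}$, where $z$ is the difference of the coordinates. Put
\[
m_0=\lfloor2\log_2\ell\rfloor+1,\qquad\gamma=\frac{\delta}{11m_0d},\qquad\Lambda=\sqrt{2\log(1/\gamma)},\qquad H=\Lambda\sqrt{m_0}.
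\]
Fix a coordinate. Sort its $\ell$ values, and shorten to $\Lambda$ every gap between consecutive values that exceeds $\Lambda$. This defines the corresponding coordinate of the $\bar x_i$. A difference that changes is at least $\Lambda$ in modulus both before and after, so $e^{-z^2/2}$ changes by at most $\gamma$. All differences now satisfy $|z|\le(\ell-1)H$.

Let $\psi(z)=e^{-z^2/(2m_0)}$, so that $\psi^{m_0}(z)=e^{-z^2/2}$ and $\psi(jH)=\gamma^{j^2}$. For each of the first $m_0$ primes $r$, define
\[
\psi_r(z)=\sum_{j\in\mathbb{Z}}\psi(z-jrH).
\]
The terms whose argument has modulus at least $H$ sum to at most $2\sum_{j\ge1}\gamma^{j^2}\le4\gamma$. Hence $|\psi_r(z)-\psi(z)|\le4\gamma$ for all $r$ when $|z|\le H$.

Now let $H<|z|\le(\ell-1)H$. At most two integers are at distance less than one from $z/H$. They are non-zero and at most $\ell$ in modulus, so together they have at most $2\log_2\ell<m_0$ prime divisors. Some prime $r$ in our list divides none of them, and for this prime $\psi_r(z)\le4\gamma$.

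By Poisson summation, with $\Delta=2\pi/(r\Lambda)$,
\[
\psi_r(z)=\sum_{j\in\mathbb{Z}}w_j\cos\frac{2\pi jz}{rH},\qquad w_j=\frac{\Delta}{\sqrt{2\pi}}e^{-(j\Delta)^2/2}.
\]
The weights sum to $\psi_r(0)\in[1,1+4\gamma]$. By comparison with the Gaussian integral, those with $|j|>\lceil\Lambda/\Delta\rceil$ sum to at most $e^{-\Lambda^2/2}=\gamma$. Discard them and normalize the others. The resulting function $\bar\psi_r$ is within $5\gamma$ of $\psi_r$. It is the characteristic function of a symmetric random variable with $O(r\Lambda^2)=\Ot(1)$ values, so $|\bar\psi_r|\le1$.

It follows that $|\prod_r\bar\psi_r(z)-e^{-z^2/2}|$ is at most $9m_0\gamma$ when $|z|\le H$, and at most $10\gamma$ for the other differences. Including the change of the points, the error for one coordinate is at most $11m_0\gamma=\delta/d$. All factors have modulus at most one, so these errors add when we multiply over the coordinates. This gives (\ref{EQ06}) with $m=dm_0$.
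\end{proof}

\begin{lem}\label{LEM02}
Let $X=A+\sum_jY_j$ be an $n\times n$ matrix, where $A\succeq0$ is deterministic, the $Y_j$ are independent, and $0\preceq Y_j\preceq\sigma_0\I$. Then $\E(X-\E X)^2\preceq\sigma_0\E X$. Moreover, for $\mu>0$,
\[
\pm(X-\E X)\prec\tfrac12(\E X+\mu\I)
\]
with probability at least $1-2n\exp(-\mu/(10\sigma_0))$.
\end{lem}

\begin{proof}
By independence,
\[
\E(X-\E X)^2\preceq\sum_j\E Y_j^2\preceq\sigma_0\sum_j\E Y_j\preceq\sigma_0\E X.
\]
Let $S=(\E X+\mu\I)^{-1/2}$ and $\rho=\sigma_0/\mu$. Then $0\preceq SY_jS\preceq\rho\I$ and $\sum_j\E(SY_jS)^2\preceq\rho\I$. Apply Theorem \ref{THMA1} to the matrices $S(Y_j-\E Y_j)S$, with $v=\rho$ and $t=1/2$. The exponent is $-3/(28\rho)\le-1/(10\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ch:dummy}\ignorespaces]
\renewcommand{\qedsymbol}{}
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM01}]
Consider first a single Gaussian kernel. Let $\delta_0=\min\{1,\sigma,\zeta\}/8$, and apply Lemma \ref{LEM01} with $\delta=\delta_0/\ell$. Then $\|\Ko-\K\|_2\le\delta_0$. Set
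\[
\sigma_0=\frac{\sigma}{20\log(2\ell/p)},\qquad k=\left\lceil\sqrt{\frac{10\ell\log(4m\ell q)}{\sigma_0}}\right\rceil,\qquad\tau=\frac{10\ell\log(4m\ell q)}{k}.
\]
Thus $k=\Ot(\sqrt N)$ and $\tau/k\le\sigma_0$. If $k>\ell$, take $\Kt=\K$ and compute its entries when needed. A product then costs $O(d\ell^2)\le O(d\ell k)$, and all the claims hold. Assume from now on that $k\le\ell$.

\medskip
\emph{The residuals of Step 2.} By induction, all rows of $U_t$ and $W_t$ have norm at most one. Condition on the draws that precede step $t$. Let $w_1,\ldots,w_k$ be the sampled rows of $W_t$, written as columns, and let
\[
X=\frac\ell k\sum_{j=1}^kw_jw_j^T,\qquad\text{so that}\qquad\E X=W_t^TW_t.
\]
The summands have norm at most $\ell/k$. Lemma \ref{LEM02} with $\mu=\tau$ shows that $W_t^TW_t\prec2X+\tau\I$, except with probability $2kq/(4m\ell q)\le1/(2m)$. The matrix $X$ vanishes on the orthogonal complement of the columns of $O_t$, and $V_t=W_t(\I-O_tO_t^T)$. Therefore, with probability at least $1/2$,
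\begin{equation}\label{EQB1}
V_t^TV_t\prec\tau\I,\qquad t=1,\ldots,m.
\end{equation}
The algorithm tests (\ref{EQB1}), and repeats Step 2 until it holds. The expected number of attempts is at most two. We condition on the accepted outcome.

\medskip
\emph{Accuracy.} Since the $\nu_t$ are independent and symmetric, $\E Z_tZ_t^T=G_{t+1}\odot\cdots\odot G_m$. By (\ref{EQ07}) and (\ref{EQ08}), $\E\Kt=\Ko$. Each frequency $\nu$ drawn in Step 3 contributes to $\Kt$ the matrix
\[
Y=\frac1k(V_tV_t^T)\odot\big(\cos\langle\nu,\bar x_i-\bar x_j\rangle\big)_{ij}.
\]
The cosine matrix is positive semidefinite with unit diagonal. By (\ref{EQA1}) and (\ref{EQB1}), $0\preceq Y\preceq\sigma_0\I$. These contributions are independent, so Lemma \ref{LEM02} applies to $\Kt$. Its first statement gives
\[
\E\|(\Kt-\K)v\|_2^2\le\sigma_0v^T\Ko v+\delta_0^2\|v\|_2^2\le\sigma v^T\K v+(\sigma\delta_0+\delta_0^2)\|v\|_2^2,
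\]
which implies (\ref{EQ04}). Its second statement, with $\mu=\sigma/2$, gives with probability at least $1-p$
\[
\pm(\Kt-\K)\preceq\tfrac12\Ko+\left(\tfrac\sigma4+\delta_0\right)\I\preceq\tfrac12(\K+\sigma\I).
\]
This is (\ref{EQ05}).

\medskip
\emph{Cost.} Once the $O_t$ are known, the $i$-th rows of $U_t$ and $V_t$ depend only on $\bar x_i$. For a batch of $k$ points, passing from $t-1$ to $t$ takes $\Ot(1)$ products of $k\times k$ matrices. A pass over all the batches and all $t$ therefore takes
\[
\Ot\left(m\,\frac\ell k\,k^\omega\right)=\Ot(d\ell N^\beta)
\]
operations. The rows of a batch are discarded after use.

To compute the $O_t$, draw all the $mk$ row indices in advance, and run Step 2 on these rows only. There are at most $\min\{\ell,mk\}$ distinct rows, and each step needs one QR factorization. This costs no more than a pass, and uses $\Ot(dk^2)$ memory. One further pass accumulates all the matrices $V_t^TV_t$, after which (\ref{EQB1}) is tested in $\Ot(dk^\omega)$ operations.

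Drawing and storing the frequencies takes $\Ot(d^2k)$ time and memory. For one batch and one $t$, the phases $\langle\nu,\bar x_i\rangle$ are the entries of the product of a $k\times d$ and a $d\times k$ matrix. If $d\le k$, we recompute them in every pass, at cost $O(k^\omega)$. If $d>k$, we compute them once and store them. This takes $\Ot(d^2\ell k^{\omega-2})\le\Ot(d\ell d^{2\beta})$ operations and $\Ot(d\ell k)\le\Ot(d^2\ell)$ memory.

By (\ref{EQ09}), a product $\Kt v$ takes two passes. The first accumulates $U_m^Tv$ and the matrices $C_t=V_t^T\mathrm{diag}(v)Z_t$, which occupy $\Ot(dk^2)$ memory. The second computes the rows of $V_tC_t$ and their inner products with the rows of $Z_t$. This proves the third property.

\medskip
For a general kernel of Gaussian type, approximate it within $\delta_0/(2\ell)$ by a convex combination of $\Ot(1)$ Gaussian kernels. Treat each of them independently, with $\delta=\delta_0/(2\ell)$, and take the same combination of the sketches. The independent summands are still bounded by $\sigma_0\I$, and the mean is within $\delta_0$ of $\K$. The accuracy argument is therefore unchanged.
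\end{proof}

The next lemma analyzes Algorithm \ref{ALG01}. With probability at least $19/20$, all the $\Kt_j$ with $j<s$ satisfy (\ref{EQ05}). So does $\Kt_s=0$, because $\K\preceq\ell\I\preceq\mu_s\I$. On this event,
\begin{equation}\label{EQB2}
6^j(\K+\mu_j\I)\preceq M_j\preceq3\cdot6^j(\K+\mu_j\I),\qquad j=0,\ldots,s.
\end{equation}

\begin{lem}\label{LEM03}
If (\ref{EQB2}) holds, then for all $j$, $b$ and $x$,
\[
\|\Solve_j(b,x)-T_{M_j}(b)\|_{M_j}\le\eta\,\|x-T_{M_j}(b)\|_{M_j}.
\]
A call to $\Solve_0$ takes $\Ot(d\ell(1+\ell/\lambda)^\beta)$ operations.
\end{lem}

\begin{proof}
The inequality is trivial for $j=s$. Let $j<s$, and suppose that it holds for $j+1$. Write $M=M_j$, $M'=M_{j+1}$ and $P=M'-M$. By (\ref{EQB2}), $2M\preceq M'\preceq\kappa M$. Hence
\[
\tfrac12M'\preceq P\preceq(1-a^2)M',\qquad M\preceq P\preceq\kappa M.
\]
Let $\chi$ be the conjugate of $\frac12\|\cdot\|_{M'}^2+h$, and define
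\[
\varphi(u)=\tfrac12\|u\|_P^2-\chi(Pu+b).
\]
In the inner product induced by $P$, its gradient is
\[
\nabla\varphi(u)=u-T_{M'}(Pu+b).
\]
For $w=u-u'$, convexity of $\chi$ and (\ref{EQA3}) give
\[
0\le\left(T_{M'}(Pu+b)-T_{M'}(Pu'+b)\right)^TPw\le\|Pw\|_{M'^{-1}}^2\le(1-a^2)\|w\|_P^2.
\]
Thus $\varphi$ is $a^2$-strongly convex with $1$-Lipschitz gradient in the norm $\|\cdot\|_P$. Its gradient vanishes exactly when $b-Mu\in\partial h(u)$, so its minimizer is $x^*=T_M(b)$.

If the recursive call were exact, the loop of Algorithm \ref{ALG01} would perform the step of Theorem \ref{THMA2}. By the induction hypothesis, the error in $x^+$ has $P$-norm at most
\[
\eta\|\nabla\varphi(u)\|_{M'}\le\sqrt2\,\eta\|u-x^*\|_P\le2\eta\sqrt{\kappa\Psi(x,v)}=\frac a4\sqrt{\Psi(x,v)}.
\]
Here we used that $u$ is a convex combination of $x$ and $v$, both of which lie within $\sqrt{2\kappa\Psi(x,v)}$ of $x^*$.

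By (\ref{EQA2}), the function $\sqrt{\varphi(x^+)-\varphi(x^*)}$ is $2^{-1/2}$-Lipschitz in $x^+$. So is $2^{-1/2}a\|v^+-x^*\|_P$, since $v^+=x+(x^+-x)/a$. Hence $\sqrt{\Psi(x^+,v^+)}$ is $1$-Lipschitz in $x^+$. Each inexact step therefore multiplies $\sqrt\Psi$ by at most
\[
\sqrt{1-a}+a/4\le1-a/4.
\]
Initially $\Psi\le\|x-x^*\|_P^2\le\kappa\|x-x^*\|_M^2$, and at every step $\|x-x^*\|_M^2\le2\kappa\Psi$. After $n_0$ steps, the $M$-distance to $x^*$ has been multiplied by at most $\sqrt2\,\kappa e^{-an_0/4}\le\eta$. This completes the induction.

A call to $\Solve_0$ performs $O(n_0^j)=O(Q^{\beta j})$ products with $M_j$. For $j<s$, each costs $\Ot(d\ell(\ell/\lambda)^\beta Q^{-\beta j})$ by Theorem \ref{THM01}. The last level is reached $n_0^s\le Q^{\beta s}=O((1+\ell/\lambda)^\beta)$ times, at cost $O(\ell)$ each. There are $\Ot(1)$ levels, and the bound follows.
\end{proof}

The proof needs only relative accuracy $\eta$ at the last level. If $M_s=(\lambda+1/\alpha)\I$, the $i$-th component of $T_{M_s}(b)$ is the zero of $u\mapsto u+f_i'(u/\alpha-b_i)$. This function has slope between $1$ and $1+1/(\alpha\lambda)$. When the resolvent has no closed form, as for the logistic loss, $\Ot(1)$ bisection steps can therefore replace it.

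\begin{proof}[Proof of Theorem \ref{THM02}]
The algorithm builds $s+2n=\Ot(1)$ sketches, all at scales $\sigma\ge\theta^2\lambda$, and calls $\Solve_0$ exactly $2n$ times. The bounds on time and memory follow from Theorem \ref{THM01} and Lemma \ref{LEM03}.

Condition on matrices $M_j$ that satisfy (\ref{EQB2}). Write $M=M_0$, $T=T_M$, and
\[
B=M-\lambda\I-\K,\qquad G=\K+\xi\lambda\I,\qquad\Gamma=\|c^*\|_G.
\]
Then $0\preceq B\preceq\frac23M$, $\frac\xi3M\preceq G\preceq M$, and $M\succeq\lambda\I$. In particular, for every $w$,
\begin{equation}\label{EQB3}
\|Bw\|_{M^{-1}}\le\tfrac23\|w\|_M,\qquad\|w\|_{M^{-1}}\le\lambda^{-1/2}\|w\|_2.
\end{equation}
For a scalar random variable $X$, let $[X]=(\E X^2)^{1/2}$. If $w$ is independent of a sketch $\Kt$ drawn in the loop, then (\ref{EQ04}) gives
\begin{equation}\label{EQB4}
\big[\|(\Kt-\K)w\|_2\big]\le\theta\sqrt\lambda\,\big[\|w\|_G\big].
\end{equation}
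Define
\[
e^t=z^t-\K c^t,\qquad D_t=\big[\|c^t-c^*\|_M\big],\qquad R_t=\big[\|T(b^t)-c^t\|_M\big].
\]
We have $b^t=Bc^t-e^t$ and $c^*=T(Bc^*)$. By Lemma \ref{LEM03}, $[\|c^{t+1}-T(b^t)\|_M]\le\eta R_t$. Note also that $\theta,\eta\le1/100$.

\medskip
\emph{The first $n$ steps.} For $t\le n$, (\ref{EQB4}) gives $[\|e^t\|_2]\le\theta\sqrt\lambda(\Gamma+D_t)$. By (\ref{EQA3}) and (\ref{EQB3}),
\[
\big[\|T(b^t)-c^*\|_M\big]\le\left(\tfrac23+\theta\right)D_t+\theta\Gamma.
\]
It follows that $R_t\le2D_t+\theta\Gamma$, and
\[
D_{t+1}\le\left(\tfrac23+\theta\right)D_t+\theta\Gamma+\eta R_t\le\tfrac34D_t+\tfrac18\Gamma.
\]
Since $D_0=\|c^*\|_M\le\sqrt{3/\xi}\,\Gamma$, condition (\ref{EQ11}) gives $D_n\le\Gamma$. Hence
\[
R_n\le3\Gamma,\qquad\big[\|e^n\|_2\big]\le2\theta\sqrt\lambda\,\Gamma.
\]

\emph{The last $n$ steps.} For $t\ge n$, let $w=c^{t+1}-c^t$. Then $[\|w\|_M]\le(1+\eta)R_t$, and
\[
e^{t+1}-e^t=(\Kt-\K)w,\qquad b^{t+1}-b^t=Bw-(\Kt-\K)w.
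\]
Using (\ref{EQA3}), (\ref{EQB3}) and (\ref{EQB4}), we obtain
\[
R_{t+1}\le\big[\|b^{t+1}-b^t\|_{M^{-1}}\big]+\eta R_t\le\left(\left(\tfrac23+\theta\right)(1+\eta)+\eta\right)R_t\le\tfrac34R_t.
\]
The $R_t$ with $t\ge n$ therefore sum to at most $12\Gamma$. By (\ref{EQB4}) and (\ref{EQ11}),
\begin{equation}\label{EQB5}
\big[\|e^{2n}\|_2\big]\le15\,\theta\sqrt\lambda\,\Gamma,\qquad R_{2n}\le\frac{\theta\Gamma}{2\sqrt{1+\ell/\lambda}}.
\end{equation}

\emph{The objective value.} Let $c=c^{2n}$ and $\hat c=T(b^{2n})$, and define
\[
\hat z=(M-\lambda\I)\hat c-b^{2n}=\K c+e^{2n}+(M-\lambda\I)(\hat c-c).
\]
The inclusion $b^{2n}-M\hat c\in\partial h(\hat c)$ says that $\hat z\in\partial f^*(-\hat c)$, that is, $\nabla f(\hat z)=-\hat c$. By convexity of $f$,
\[
F^*\ge\min_{c'}\left(f(\hat z)-\hat c^T(\K c'-\hat z)+\tfrac12\|c'\|_{\K}^2\right)=f(\hat z)+\hat c^T\hat z-\tfrac12\|\hat c\|_{\K}^2.
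\]
By smoothness of $f$,
\[
F(c)\le f(\hat z)-\hat c^T(\K c-\hat z)+\frac{\|\K c-\hat z\|_2^2}{2\lambda}+\tfrac12\|c\|_{\K}^2.
\]
Subtracting, we get
\[
F(c)-F^*\le\frac{\|\K c-\hat z\|_2^2}{2\lambda}+\tfrac12\|c-\hat c\|_{\K}^2.
\]
Since $\lambda\I\preceq M\preceq3(\ell+\lambda)\I$, (\ref{EQB5}) yields
\[
\big[\|\K c-\hat z\|_2\big]\le\big[\|e^{2n}\|_2\big]+\sqrt{3(\ell+\lambda)}\,R_{2n}\le16\,\theta\sqrt\lambda\,\Gamma.
\]
Consequently $\E F(c)-F^*\le129\,\theta^2\Gamma^2$. By (\ref{EQA2}) and $f\ge0$, we have $\lambda\|c^*\|_2^2\le2f(\K c^*)\le2F^*$. Thus $\Gamma^2\le\|g^*\|_{\mathcal{H}_K}^2+2\xi F^*$, and
\[
\E F(c)-F^*\le0.026\left(\varepsilon\|g^*\|_{\mathcal{H}_K}^2+\xi F^*\right).
\]
By Markov's inequality, (\ref{EQ12}) fails with conditional probability at most $0.026$. The event (\ref{EQB2}) fails with probability at most $0.05$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{COR01}]
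Define
\[
\hat f_i(z)=\min_u\left(f_i(u)+\frac{(u-z)^2}{2\lambda\varepsilon}\right).
\]
This function is convex and non-negative, and its derivative is $1/(\lambda\varepsilon)$-Lipschitz. Since $f_i$ is $(1/\lambda)$-Lipschitz, $f_i-\varepsilon/(2\lambda)\le\hat f_i\le f_i$. The conjugate of $\hat f_i$ is $f_i^*(u)+\lambda\varepsilon u^2/2$, so the last level of Algorithm \ref{ALG01} still requires only a resolvent of the original loss. Apply Theorem \ref{THM02} to the $\hat f_i$, with $\lambda\varepsilon$ in place of $\lambda$ and with $\xi=\varepsilon$. If $\hat F$ is the corresponding objective, then with probability at least $9/10$,
\[
F(c)\le\hat F(c)+\frac{\ell\varepsilon}{2\lambda}\le(1+3\varepsilon)\min\hat F+\frac{\ell\varepsilon}{2\lambda}\le(1+3\varepsilon)F^*+\frac{\ell\varepsilon}{2\lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM03}]
Let $r=\lceil(\ell/\varepsilon)^{2\beta/(1+\beta)}\rceil$. Draw indices $i_1,\ldots,i_r$ independently and uniformly, and set
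\[
w=\frac\ell r\sum_{j=1}^rv_{i_j}\mathbf{e}_{i_j},
\]
where the $\mathbf{e}_i$ are the standard basis vectors. Then $\E w=v$. The diagonal entries of $\K+\I$ are equal to two, so independence gives
\[
\E\|v-w\|_{\K+\I}^2\le\frac{2\ell}{r}\|v\|_2^2.
\]
Draw an independent sketch with $\sigma=\varepsilon^2r/(2\ell)$, $\zeta=1$ and $p=1/2$, and return
\[
z=\K w+\Kt(v-w).
\]
Since $z-\K v=(\Kt-\K)(v-w)$, the error bound follows from (\ref{EQ04}). The vector $w$ has at most $r$ non-zero entries, so $\K w$ is computed directly in $O(d\ell r)$ operations. The sketch has $N=1+2\ell^2/(\varepsilon^2r)$, and hence $N^\beta=O(r)$. The time bound follows from Theorem \ref{THM01}.
\end{proof}

\end{document}
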